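# Statistical Disclosure Control at the Edges and Corners of Gaussian-Smoothed Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel weighted average of confidential values can be protected by adding a Gaussian random field to its numerator. We ask whether the noise needed depends on the shape of the study region. We consider a Gaussian kernel with bandwidth $h$, a population of $N$ independent locations with independent values, and an attacker who reads the plot exactly and may use any estimator. Put $n=Nh^2$. For $(\log N)^3\ll n\le\sqrt N$, the logarithm of the smallest safe noise level is of order $-n^{1/3}$ on a polygon. On a region with a smooth boundary it is of order $-n^{1/2}$, up to a factor $\log N$. The existing sensitivity rule prescribes a far smaller level, at most $e^{-cn}$. We also obtain the rates for larger bandwidths. When $Nh^4\to\infty$, ridge regression recovers all but $o(N)$ values from a plot protected by the existing rule. For uniform populations and small risk, the largest fraction of variance that an affine attack explains is asymptotically a dilogarithm on smooth regions and a trilogarithm on rectangles.

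## 1 Introduction

Smoothed maps are attractive to statistical institutes because they do not depend on an arbitrary division of the study region into cells. Their disclosure control is studied in [11,17]. Hut et al. [10] showed that the values behind a Gaussian kernel weighted average can be recovered by inverting a matrix. They proposed to add a random field, and computed the noise that defeats this inversion. Other attackers were left for future work.

One shape survives the smoothing, namely that of the study region itself. We ask whether it affects the noise that is needed. Against an unrestricted attacker, it turns out to determine the exponent of the noise level. An element on the boundary is much easier to isolate than its number of neighbours suggests, and an element in a corner is easier still.

Gaussian fields were used for differential privacy in [8], with noise calibrated to the largest possible contribution of one element. That calibration takes no account of the cover provided by unknown neighbouring values. Reconstruction from noisy linear statistics goes back to [4].

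Our analysis uses ridge leverage scores and their variational description by Pauwels, Bach and Vert [14]. These authors found interior asymptotics for a class of kernels that includes the Sobolev kernels. They left the boundary open and expected the Gaussian kernel to behave differently. For polynomials of degree $m$ in the plane, the corresponding quantity is known to have maximal order $m^3$ on smooth regions and $m^4$ on polygons [5,6], and this is the origin of our exponents. Karvonen and Oates [12] prove factorial decay of the Gaussian kriging variance for point sets containing a Cartesian grid. We need such a bound for random points, and prove one.

Sect. 2 sets up the model. Sect. 3 shows that the noise of [10] does not withstand ridge regression. Sect. 4 gives a rule that protects against every estimator, together with our main result, which is proved in Sect. 5. Exact constants are computed in Sect. 6, and Sect. 7 discusses limitations.

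## 2 Preliminaries and Notation

The following assumptions hold throughout.

- The open region $\mathcal D\subset\mathbb R^2$ has diameter at most 1. It is either a simple *polygon*, or *smooth*, meaning that its boundary is $C^2$.
- The locations $\mathcal U=\{\boldsymbol r_1,\dots,\boldsymbol r_N\}$ are i.i.d., with a density on $\mathcal D$ that is bounded above and away from zero.
- The values $g_i>0$ are i.i.d. and independent of $\mathcal U$. They have mean $\mu$, finite variance $s^2$, and a density $\psi$ with $\sqrt\psi$ absolutely continuous on $\mathbb R$ and $J=4\int((\sqrt\psi)')^2<\infty$. The log-normal distribution, used in [10], is an example.
- The bandwidth $h=h_N$ is at most 1, and $n=Nh^2$ satisfies $n/(\log N)^3\to\infty$.

We write w.h.p. for "with probability tending to one". The positive constants $c,C$ do not depend on $N$ or $h$.

Let $k(\boldsymbol r)=\exp(-\|\boldsymbol r\|^2/2)$. Omitting the usual factor $1/2\pi$ only rescales the noise. The protected plot is $Y(\boldsymbol r)/\sum_jk((\boldsymbol r-\boldsymbol r_j)/h)$, where

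$$Y(\boldsymbol r)=\sum_{j=1}^N g_j\,k\Big(\frac{\boldsymbol r-\boldsymbol r_j}{h}\Big)+\sigma Z(\boldsymbol r)$$

and $Z$ is an independent centred Gaussian field with covariance $k((\boldsymbol r-\boldsymbol s)/h)$. At the population locations this reads $\boldsymbol y=\boldsymbol K\boldsymbol g+\sigma\boldsymbol z$, with $\boldsymbol K=(k((\boldsymbol r_i-\boldsymbol r_j)/h))_{i,j}$ and $\boldsymbol z\sim N(\boldsymbol 0,\boldsymbol K)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of this covariance on $\mathbb R^2$. The smallest squared norm of a function with values $\boldsymbol u$ on $\mathcal U$ is $\boldsymbol u^\top\boldsymbol K^{-1}\boldsymbol u$. Hence

$$v_i:=1/(\boldsymbol K^{-1})_{ii}=\max\{f(\boldsymbol r_i)^2:\ \|f\|\le1,\ f(\boldsymbol r_j)=0\text{ for }j\ne i\}.\tag{1}$$

The leverage scores are the diagonal entries of $\boldsymbol L(\sigma)=\boldsymbol K(\boldsymbol K+\sigma^2\boldsymbol I)^{-1}$. Put $\gamma_i(\sigma)=L_{ii}/(1-L_{ii})$. Applying $\min_{u_i=1}\boldsymbol u^\top\boldsymbol A\boldsymbol u=1/(\boldsymbol A^{-1})_{ii}$ to $\boldsymbol I+\sigma^2\boldsymbol K^{-1}$ and to $\boldsymbol I+\sigma^{-2}\boldsymbol K$ gives

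$$\frac1{\gamma_i(\sigma)}=\min_{f(\boldsymbol r_i)=1}\Big\{\sum_{j\ne i}f(\boldsymbol r_j)^2+\sigma^2\|f\|^2\Big\},\tag{2}$$

$$\gamma_i(\sigma)=\min_{w_i=1}\Big\{\sum_{j\ne i}w_j^2+\sigma^{-2}\boldsymbol w^\top\boldsymbol K\boldsymbol w\Big\}.\tag{3}$$

In particular, multiplying $\sigma$ by a constant changes $\gamma_i$ by a bounded factor.

To state our rates, define

$$\ell(m)=\min\{h\sqrt m,1\},\qquad t(m)=m\log(e+mh^2),\qquad A_q(m)=N\ell(m)^2/m^q.$$

For $q=2,3,4$, let $m_q=\min\{n^{1/(q-1)},N^{1/q}\}$, which solves $A_q(m)=1$, and put $T_q=t(m_q)$. The orders of magnitude in three typical cases are as follows.

| Bandwidth | $T_2$ | $T_3$ | $T_4$ |
|---|---|---|---|
| $h\le N^{-1/4}$ | $n$ | $n^{1/2}$ | $n^{1/3}$ |
| $h=N^{-1/6}$ | $N^{1/2}\log N$ | $N^{1/3}$ | $N^{2/9}$ |
| $h$ fixed | $N^{1/2}\log N$ | $N^{1/3}\log N$ | $N^{1/4}\log N$ |

We always have $m_q/\log N\to\infty$ and $T_2/T_3\to\infty$. For $a\ge1$,

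$$t(am)\le a\log(ea)\,t(m),\qquad A_q(m_q/a)\ge a^{q-1},\qquad A_q(am_q)\le a^{1-q}.\tag{4}$$

Lastly, we need some facts on polynomials. Write $\|P\|_Q$ for the maximum of $|P|$ on a square $Q$. If $P\neq0$ has degree at most $m$, the Remez inequality of [3] gives

$$|\{\boldsymbol r\in Q:|P(\boldsymbol r)|\le\theta^m\|P\|_Q\}|\le8\theta|Q|,\qquad 0<\theta<1.\tag{5}$$

**Lemma 1.** *(a) If $P$ is a Taylor polynomial of degree $m-1$ of $f\in\mathcal H$, then within distance $\rho$ of its centre*

$$|f-P|\le\big(2e\rho^2/(mh^2)\big)^{m/2}\|f\|.$$

*For $\rho\le b\,\ell(m)/10$, this is at most $b^me^{-t(m)/2}\|f\|$.*

*(b) If $P$ has degree at most $m$ and $|P|\le1$ on a square of side $\rho$ containing the origin, then $\|P\,k(\cdot/h)\|\le C^m\max\{1,mh^2/\rho^2\}^{m/2}$.*

*Proof.* A directional derivative of order $m$ at a point is a functional of squared norm $(2m-1)!!\,h^{-2m}\le2^mm!\,h^{-2m}$. Lagrange's remainder and $m!\ge(m/e)^m$ give (a).

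For (b), expanding in Chebyshev polynomials shows that $|P|\le C^m$ on the complex polydisc of radius $\rho$. The coefficient of $x^iy^j$ is therefore at most $C^m\rho^{-i-j}$ in modulus. The functions $x^iy^jk(\boldsymbol r/h)$ are orthogonal, with squared norms $i!\,j!\,h^{2(i+j)}$ [15]. Summing gives the bound. □

The next proof uses a determinant argument familiar from linear bandits [1].

**Lemma 2.** *Let $0<\delta<1$ and $d=\binom{m+2}2$. Take at least $(1+\delta)d$ i.i.d. points $\boldsymbol x_j$ in a square $Q$, with density at most $B/|Q|$. With probability at least $1-e^{-cd}$, every polynomial of degree at most $m$ satisfies $\|P\|_Q\le C^m\max_j|P(\boldsymbol x_j)|$. The constants depend only on $\delta$ and $B$.*

*Proof.* Assume $|Q|=1$ and keep $l=\lceil(1+\delta)d\rceil$ points. By (5) with $\theta=1/16$, we have $\|P\|_Q^2\le2\cdot256^m\int_QP^2$. Let $\boldsymbol\varphi$ be the vector formed by an orthonormal basis of these polynomials in $L^2(Q)$, so that $\|\boldsymbol\varphi\|^2\le2\cdot256^m$ on $Q$. Put $\eta=e^{-bm}$ and

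$$\boldsymbol G_j=\eta\boldsymbol I+\sum_{i\le j}\boldsymbol\varphi(\boldsymbol x_i)\boldsymbol\varphi(\boldsymbol x_i)^\top.$$

Let $\boldsymbol u_j$ be a unit eigenvector for the smallest eigenvalue of $\boldsymbol G_{j-1}$. Call step $j$ good if $|\boldsymbol u_j^\top\boldsymbol\varphi(\boldsymbol x_j)|\ge\theta^m$, where now $\theta=\delta/(64B)$. By (5), this has conditional probability at least $1-\delta/8$. By Azuma's inequality, at least $(1-\delta/4)l\ge(1+\delta/2)d$ steps are good, except with probability $e^{-cd}$.

Suppose that $\lambda_{\min}(\boldsymbol G_l)\le2\eta$. Then each good step multiplies the determinant by at least $\theta^{2m}/(2\eta)$, and no step decreases it. Since $\det\boldsymbol G_l/\det\boldsymbol G_0\le(C^m/\eta)^d$, we get

$$\big(\theta^{2m}/(2\eta)\big)^{1+\delta/2}\le C^m/\eta,$$

which is false for a large constant $b$. Hence $\sum_jP(\boldsymbol x_j)^2\ge\eta\int_QP^2$ for all $P$, and the lemma follows. □

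## 3 Motivation and Attacker Scenario

As in [10], the attacker knows the kernel, the bandwidth and the locations, and reads the plot exactly. He therefore knows $Y$. The $(p\%,\alpha)$ rule, with $0<\alpha<1$, demands that each of his estimates is within $p$ percent of the truth with probability at most $\alpha$. For the estimator $\boldsymbol K^{-1}\boldsymbol y$, Theorem 2 of [10] shows that this is achieved by

$$\sigma_0=\frac{p}{100\,\Phi^{-1}((1+\alpha)/2)}\max_i g_i\sqrt{v_i}.$$

Our attacker also knows the distribution of the values. Using only its mean, he can form the ridge estimator

$$\hat{\boldsymbol g}=\mu\boldsymbol 1+(\boldsymbol K+\tau^2\boldsymbol I)^{-1}(\boldsymbol y-\mu\boldsymbol K\boldsymbol 1).\tag{6}$$

With $\boldsymbol L=\boldsymbol L(\tau)$, its error is $-(\boldsymbol I-\boldsymbol L)(\boldsymbol g-\mu\boldsymbol 1)+\sigma(\boldsymbol K+\tau^2\boldsymbol I)^{-1}\boldsymbol z$. Thus, even if $\sigma$ depends on $\mathcal U$ and $\boldsymbol g$,

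$$E\big[(\hat g_i-g_i)^2\,\mathbb 1(\sigma\le\tau)\,\big|\,\mathcal U\big]\le\big(s^2(\boldsymbol I-\boldsymbol L)^2+\boldsymbol L(\boldsymbol I-\boldsymbol L)\big)_{ii}\le(s^2+1)(1-L_{ii}).\tag{7}$$

**Theorem 1.** *Under the assumptions of Sect. 2, the following hold.*

*(a) W.h.p., $\sigma_0\le e^{-cT_2}$.*

*(b) Suppose that $Nh^4\to\infty$ and $\sigma\le e^{\sqrt N}\sigma_0$. For a suitable deterministic sequence $\tau$, the estimator (6) satisfies $N^{-1}\sum_i(\hat g_i-g_i)^2\to0$ in probability. In particular, for every $p>0$, the fraction of values recovered within $p$ percent tends to one in probability.*

*Proof.* (a) Fix $i$ and condition on $\boldsymbol r_i$. Let $m=\lfloor m_2/a\rfloor$, and let $Q$ be the square with centre $\boldsymbol r_i$ and side $b\,\ell(m)/10$, for constants $a\ge1\ge b$. Since $|Q\cap\mathcal D|\ge c|Q|$, the other locations that fall in $Q$ have conditional density at most $B/|Q|$, with $B$ independent of $a$ and $b$.

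Let $C_0$ be the constant of Lemma 2 for $\delta=1/2$, and take $b=1/C_0$. By (4), we can choose $a$ so large that $Q$ is expected to contain at least $4d$ other elements. By Chernoff's bound, the conclusion of Lemma 2 then fails with probability at most $2e^{-cm^2}=o(1/N)$.

For $f$ as in (1), apply that conclusion to its Taylor polynomial at $\boldsymbol r_i$. Lemma 1(a) gives $|f(\boldsymbol r_i)|\le C_0^mb^me^{-t(m)/2}$. So w.h.p. $\max_iv_i\le e^{-t(m)}$. Since $\max_ig_i\le N$ w.h.p. and $T_2/\log N\to\infty$, part (a) follows from (4).

(b) Put $M=\sqrt{2N}$ and $S=M\log(Mh^2)$, so that $S/\sqrt N\to\infty$. Fix $0<\delta<1/6$ and set $\tau^2=e^{-(1-2\delta)S}$. Let $Q$ be a unit square containing $\mathcal D$, with the origin at its centre.

First we bound the noise. For $m=\lfloor(1-\delta)M\rfloor$, Lemma 2 applies to any $N-1$ of the locations. As in (a), w.h.p.

$$\max_iv_i\le\big(C/(mh^2)\big)^m=e^{-(1-\delta+o(1))S}.$$

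Hence $\sigma\le\tau$ w.h.p.

Next we show that most eigenvalues of $\boldsymbol K$ are much larger than $\tau^2$. Let $m'=\lfloor(1-3\delta)M\rfloor$ and $N'=\binom{m'+2}2$, so that $(1-6\delta)N\le N'\le N$ for large $N$. Let $v_i'$ be (1) for the first $N'$ elements only.

For $i\le N'$, a dimension count gives a polynomial $P$ of degree at most $m'$, with $\|P\|_Q=1$, that vanishes at the other $N'-1$ locations. It is independent of $\boldsymbol r_i$. By (5) and Lemma 1(b), for every fixed $\theta$ and large $N$, with probability at least $1-C\theta$,

$$v_i'\ge\theta^{2m'}e^{-1/h^2}(Cm'h^2)^{-m'}=e^{-(1-3\delta+o(1))S}\ge N^2\tau^2.$$

As $\theta$ is arbitrary, the set $\mathcal I=\{i\le N':v_i'\ge N^2\tau^2\}$ has expected size $N'-o(N)$.

Removing elements increases (1). The inverse of the submatrix of $\boldsymbol K$ indexed by $\mathcal I$ therefore has trace at most $1/(N\tau^2)$. By interlacing, $\boldsymbol K$ has at least $|\mathcal I|$ eigenvalues of size $N\tau^2$ or more. Consequently,

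$$E\operatorname{tr}(\boldsymbol I-\boldsymbol L(\tau))\le N-E|\mathcal I|+1\le(6\delta+o(1))N.$$

Sum (7) over $i$ and let $\delta$ tend to zero slowly. The last assertion follows because $\Pr(g_1\le\eta)\to0$ as $\eta\to0$. □

Theorem 1 does not contradict [10], whose guarantee concerns $\boldsymbol K^{-1}\boldsymbol y$ only. In case (b), the variance of that estimator comes from a vanishing fraction of the eigenvectors of $\boldsymbol K$, which the attacker can afford to discard.

## 4 Proposed Method and Main Result

We keep the form of the noise, but choose $\sigma$ from the locations and the distribution $\psi$ alone.

**Definition 1.** *The plot is* safe against all attackers *according to the $(p\%,\alpha)$ rule if*

$$R_i(\sigma):=\sup_{\hat g_i}\Pr\Big\{|\hat g_i-g_i|<\frac{p\,g_i}{100}\ \Big|\ \mathcal U\Big\}\le\alpha\quad\text{for all }i.$$

*The supremum is over all estimators based on $\mathcal U$ and the entire plot. The probability is over the values and the noise.*

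Without any plot, the best guess succeeds with probability $\alpha_0=\sup_x\Pr\{|x-g_1|<pg_1/100\}$. We therefore assume $\alpha_0<\alpha<1$. The following bound, in the spirit of the van Trees inequality [7], holds for any distinct locations and any bandwidth.

**Proposition 1.** $R_i(\sigma)\le\alpha_0+\tfrac12s\sqrt{J\,\gamma_i(\sigma\sqrt J)}$.

*Proof.* Subtracting from $Y$ its kernel interpolant on $\mathcal U$ leaves the kriging residual of $\sigma Z$, which is independent of $(\boldsymbol g,\boldsymbol z)$. So it suffices to consider randomised estimators based on $\boldsymbol y$.

Let $w_i=1$. Increasing $g_i$ by $a$ has the same effect on $\boldsymbol y$ as shifting each other $g_j$ by $-aw_j$ and the noise by $a\boldsymbol K\boldsymbol w$. In squared Hellinger distance, normalised as $\int(\sqrt{dP}-\sqrt{dP'})^2$, these shifts cost at most $a^2Jw_j^2/4$ and $a^2\boldsymbol w^\top\boldsymbol K\boldsymbol w/(4\sigma^2)$. That squared distance is subadditive over products, and its square root bounds total variation.

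By (3), the laws of $\boldsymbol y$ given $g_i=\mu+a$ and given $g_i=\mu$ are thus within $\frac12|a|\sqrt{J\gamma_i(\sigma\sqrt J)}$ in total variation. If $\boldsymbol y$ were drawn from the second law regardless of $g_i$, the success probability would be at most $\alpha_0$. Now average over $a=g_i-\mu$. □

We propose to use the smallest level $\sigma_1$ that satisfies

$$\max_i\gamma_i(\sigma_1\sqrt J)\le\frac{4(\alpha-\alpha_0)^2}{s^2J}.\tag{8}$$

By Proposition 1, the resulting plot is safe against all attackers. Let $\sigma_*\le\sigma_1$ be the infimum of all safe levels. Our main result locates both.

**Theorem 2.** *Under the assumptions of Sect. 2, let $\alpha_0<\alpha<1$ and let $\omega\to\infty$ arbitrarily slowly. Then w.h.p.*

$$T_4/\omega\le\log(1/\sigma_1)\le\log(1/\sigma_*)\le\omega T_4\qquad\text{if $\mathcal D$ is a polygon,}$$

$$T_3/\log N\le\log(1/\sigma_1)\le\log(1/\sigma_*)\le\omega T_3\qquad\text{if $\mathcal D$ is smooth.}$$

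*Put $q=4$ in the first case and $q=3$ in the second. If $\sigma\le\tau=e^{-\omega T_q}$ w.h.p., where $\sigma$ may depend on the values, then (6) estimates the value of the outermost element in a suitable fixed direction with an error that tends to zero in probability.*

Since $T_2/T_3\to\infty$ and $T_4\le T_3$, Theorem 1(a) shows that the last statement applies to $\sigma_0$. That level therefore discloses a value at every bandwidth we consider.

## 5 Proof of Theorem 2

We may assume that $\omega$ grows as slowly as we please.

### 5.1 Enough Noise Protects Every Element

For a polygon, take $\sigma=e^{-T_4/\omega}$ and $m=\lfloor m_4/\sqrt\omega\rfloor$. For a smooth region, take $\sigma=e^{-T_3/\log N}$ and $m=\lfloor m_3/(\log N)^{2/3}\rfloor$. By (4) and $A_3(m_4)=m_4$, in both cases

$$\sigma^2e^{t(m)}\to\infty,\qquad A_3(m)/\log N\to\infty.\tag{9}$$

For a polygon, also $A_4(m)\to\infty$. In view of (8), it suffices to show that $\max_i\gamma_i(\sigma)\to0$ in probability.

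*Patches.* Let $\rho=c_0\ell(m)$, with $c_0$ a small constant depending on $\mathcal D$. Call $\boldsymbol x\in\overline{\mathcal D}$ *regular* if, for some orthonormal $\boldsymbol e_1,\boldsymbol e_2$ and some $0\le\beta\le1/\rho$, the map

$$\Gamma(u,v)=\boldsymbol x+\rho u\,\boldsymbol e_1+\big(\rho(1+v)+\beta\rho^2u^2\big)\boldsymbol e_2$$

sends $[-1,1]^2$ into $\overline{\mathcal D}$. This map is injective with Jacobian $\rho^2$, and $\Gamma(0,-1)=\boldsymbol x$.

If $\mathcal D$ is smooth, every point of $\overline{\mathcal D}$ lies on the circumference of a disc of fixed radius $\rho_0$ contained in $\overline{\mathcal D}$. It is then regular, with $\beta=1/\rho_0$ and $\boldsymbol e_2$ pointing to the centre.

In a polygon, every point at distance at least $C\rho$ from the vertices is regular, with $\beta=0$. The other points are covered by a bounded number of parallelograms in $\overline{\mathcal D}$, with fixed angles and sides of order $\rho$: one at each convex vertex and two at each reflex vertex. We parametrise these affinely by $[-1,1]^2$ and again write $\Gamma$.

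We call all these images *patches*. For small $c_0$, their diameters are at most $\ell(m)/10$.

*Cells.* Write $(u,v)=(\cos\theta_1,\cos\theta_2)$ with $\theta_1,\theta_2\in[0,\pi]$. The *cell* of a regular point is the part of its patch where $|\theta_1-\pi/2|$ and $\pi-\theta_2$ are at most $1/(20m)$. Its area is at least $c\rho^2/m^3$, so its probability is at least $cA_3(m)/N$.

Images of coordinate rectangles under the maps $\Gamma$ are described by four quadratic inequalities, and hence form a class of finite VC dimension. By the $\varepsilon$-net theorem [9], w.h.p. every such set of probability at least $C\log N/N$ contains an element. By (9), each cell of a regular point can be cut into a diverging number of these sets.

In a parallelogram at a vertex, we form cells by dividing the range of each angle into $64m$ equal intervals. Number the intervals from the nearest end of $[0,\pi]$. A cell with numbers $j,j'$ has area at least $c\rho^2jj'/m^4$, so its expected count is at least $cA_4(m)jj'$. By Chernoff's bound, the probability that some such cell has less than half its expected count is at most

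$$C\sum_{j,j'\ge1}e^{-cA_4(m)jj'}\to0.$$

Hence there is a sequence $M_N\to\infty$ such that w.h.p. every cell of either kind contains more than $M_N$ elements. We work on this event.

*Conclusion.* Let $f\in\mathcal H$ satisfy $f(\boldsymbol r_i)=1$, and let $|f|$ attain its maximum $B\ge1$ over $\overline{\mathcal D}$ at $\boldsymbol x$. If $e^{-t(m)/2}\|f\|>B/10$, then $\sigma^2\|f\|^2\ge\sigma^2e^{t(m)}/100$.

Otherwise, take the patch and cell of $\boldsymbol x$ if it is regular, and a parallelogram and cell containing it if not. By Lemma 1(a), the Taylor polynomial $P$ at $\boldsymbol x$ differs from $f$ by at most $B/10$ on the patch. Thus $P(\Gamma(\cos\theta_1,\cos\theta_2))$ is a trigonometric polynomial of degree at most $2m$ in each angle, bounded by $1.1B$. By Bernstein's inequality its partial derivatives are at most $2.2mB$, so $|P-P(\boldsymbol x)|\le0.22B$ on the cell.

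It follows that $|f|\ge B/2$ on the cell, whence $\sum_{j\ne i}f(\boldsymbol r_j)^2\ge M_N/4$. By (2) and (9),

$$\min_i1/\gamma_i(\sigma)\ge\min\{M_N/4,\ \sigma^2e^{t(m)}/100\}\to\infty.$$

### 5.2 Less Noise Discloses the Outermost Element

Choose coordinates $(x,y)$. For a polygon, do so in such a way that the minimum of $x$ over $\overline{\mathcal D}$ is attained at a single vertex. Let $i$ be the element with the smallest $x$, and move the origin to $\boldsymbol r_i$. Given $i$ and $\boldsymbol r_i$, the other locations are i.i.d. on $\mathcal D\cap\{x>0\}$, and w.h.p. their conditional density is at most $C$.

Put $m=\lceil\sqrt\omega\,m_q\rceil$ and $\rho=\min\{4h\sqrt m,1\}$. The Jackson kernel

$$F(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^4$$

defines a polynomial $F$ of degree $2m-2$ with $F(0)=1$. On $[0,1]$ it satisfies $0\le F(u)\le H(m^2u)$, where $H(u)=\min\{1,u^{-2}\}$. We use the test function

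$$f(\boldsymbol r)=F(x/\rho)\,F(y^2/\rho^2)\,k(\boldsymbol r/h).$$

It has $f(\boldsymbol r_i)=1$, and Lemma 1(b) gives $\|f\|\le e^{Ct(m)}$. By (4), $\tau^2\|f\|^2\to0$.

On $\mathcal D\cap\{x\ge0\}$ we have

$$|f(\boldsymbol r)|\le H(m^2x/\rho)\,H(m^2y^2/\rho^2).\tag{10}$$

Indeed, an argument $u>1$ of $F$ can occur only if $\rho=4h\sqrt m$. The Gaussian factor in the corresponding coordinate is then at most $e^{-8mu}$. Chebyshev's bound gives $|F(u)|\le(4u)^{2m}$, and

$$(4ue^{-4u})^{2m}\le(4e^{-4}/u)^{2m}\le(m^2u)^{-2}.$$

Integrating (10), the conditional expectation of $\sum_{j\ne i}f(\boldsymbol r_j)^2$ is at most $CN\rho^2/m^3\le CA_3(m)$. For a smooth region, this tends to zero by (4).

For a polygon, the extreme vertex has first coordinate $-\xi$, where $\xi\sqrt N$ is bounded in probability. The vertical section of $\mathcal D$ at $x$ has length at most $C(x+\xi)$. The conditional expectation is therefore at most

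$$CN\int_0^\infty(x+\xi)\,H(m^2x/\rho)^2\,dx\le C\Big(A_4(m)+\xi\sqrt{NA_4(m)}\Big),$$

which tends to zero in probability.

In both cases, (2) gives $\gamma_i(\tau)\to\infty$ in probability, and (7) proves the last statement of the theorem. As $g_i>0$, (7) also shows that $\inf_{\sigma\le\tau}R_i(\sigma)\to1$ in probability. Hence $\sigma_*\ge\tau$ w.h.p. □

## 6 Case Study: A Uniform Population

When the risk is small, the left-hand side of (8) can be found with its exact constant. Then $\gamma_i\sim L_{ii}$, and $L_{ii}(\sigma/s)$ is the fraction of the variance of $g_i$ that the best affine attack explains at noise level $\sigma$. Recall that the polylogarithms satisfy

$$-\mathrm{Li}_{j+1}(-z)=\frac1{j!}\int_0^\infty\frac{u^j\,du}{1+e^u/z}.$$

**Theorem 3.** *Let the locations be uniform on a smooth region $(q=3)$ or a rectangle $(q=4)$. Put $\nu=Nh^2/|\mathcal D|$ and $U=\log(e+\nu/\sigma^2)$, with $\sigma$ deterministic. If $\sigma^2\le\nu$, $h^2U^5\to0$ and $U^3\log N=o(\nu)$, then $\max_i\gamma_i(\sigma)/\Lambda\to1$ in probability, where*

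$$\Lambda=\frac{-\mathrm{Li}_{q-1}(-2\pi\nu/\sigma^2)}{2\pi\nu}.$$

The conditions hold, for example, for $h=N^{-a}$ and $\sigma=N^{-b}$ with $0<a<1/2$ and $b\ge0$. At $2\pi\nu/\sigma^2=10^6$, the numerator of $\Lambda$ is about 97 for a disc and about 462 for a square.

*Proof.* Measure lengths in units of $h$. For a set $A$, put

$$\mathcal E_A(f)=\nu\int_Af^2+\sigma^2\|f\|^2,\qquad\kappa_A(\boldsymbol x)=\sup_{f\ne0}f(\boldsymbol x)^2/\mathcal E_A(f).$$

Let $W=[0,\infty)\times\mathbb R$ if $q=3$ and $W=[0,\infty)^2$ if $q=4$, and call the origin its apex. Note that $\Lambda$ is of order $U^{q-1}/\nu$. Choose integers $m$ with $m/U\to\infty$, $h^2m^5\to0$ and $m^3=o(\nu)$.

*Step 1: $\kappa_W(\boldsymbol 0)=\Lambda$.* In one dimension, let $k_x$ be the kernel centred at $x$, with spectral density $\hat k(\zeta)=\sqrt{2\pi}e^{-\zeta^2/2}$. Consider the bounded operators $\mathsf B=\int_{\mathbb R}k_x\otimes k_x\,dx$ and $\mathsf B_+=\int_0^\infty k_x\otimes k_x\,dx$ on the one-dimensional kernel space.

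The error of causal filtering in white noise of intensity $\eta$ is $\eta\langle k_0,(\mathsf B_++\eta)^{-1}k_0\rangle$. The formula of Yovits and Jackson [18] for this error states that

$$\langle k_0,(\mathsf B_++\eta)^{-1}k_0\rangle=\frac1{2\pi}\int\log\Big(1+\frac{\hat k(\zeta)}\eta\Big)d\zeta=\frac1{2\pi}\int_0^\infty\frac{|\{\hat k>\lambda\}|}{\lambda+\eta}\,d\lambda.$$

Write $\lambda=\sqrt{2\pi}e^{-a}$. By uniqueness of Stieltjes transforms, the spectral measure of $\mathsf B_+$ at $k_0$ is $\lambda\sqrt{2a}\,da/\pi$. As $\mathsf B$ is the Fourier multiplier $\hat k$, its spectral measure is $\lambda\,da/(\pi\sqrt{2a})$.

The planar Gaussian kernel is a tensor product, so $\int_Wf^2$ is the quadratic form of $\mathsf B_+\otimes\mathsf B$ or of $\mathsf B_+\otimes\mathsf B_+$. Thus $\kappa_W(\boldsymbol 0)$ is the integral of $1/(\nu\lambda\lambda'+\sigma^2)$ against the product of the spectral measures. Substitute $u=a+a'$ and use

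$$\frac1{\pi^2}\int_0^u\sqrt{\frac a{u-a}}\,da=\frac u{2\pi},\qquad\frac2{\pi^2}\int_0^u\sqrt{a(u-a)}\,da=\frac{u^2}{4\pi}.$$

In both cases the result is $\Lambda$.

*Step 2: $\kappa_W(\boldsymbol x)\sim\Lambda$ whenever $\|\boldsymbol x\|=o(m^{-3/2})$.* Let $\mathcal E_W(f)=1$. Then $\|f\|\le1/\sigma$. Also $f^2\le\Lambda$ on $W$, because $\boldsymbol r+W\subset W$ for $\boldsymbol r\in W$.

By Lemma 1(a), within distance $\sqrt m/10$ of the origin, $f$ differs from its Taylor polynomial $P$ by at most $e^{-m}/\sigma=o(\sqrt\Lambda)$. Applying Markov's polynomial inequality repeatedly on $Q=[0,\sqrt m/20]^2$ gives

$$|P(\boldsymbol x)-P(\boldsymbol 0)|\le\big(e^{Cm^{3/2}\|\boldsymbol x\|}-1\big)\|P\|_Q=o(\sqrt\Lambda).$$

So $f(\boldsymbol x)-f(\boldsymbol 0)=o(\sqrt\Lambda)$ uniformly in $f$.

*Step 3: $\max_i\kappa_{\mathcal D}(\boldsymbol r_i)/\Lambda\to1$ in probability.* The region lies in a congruent copy of $W$ with its apex on $\partial\mathcal D$. The distance from this apex to the nearest element is of order $\nu^{-1/2}$ in probability. Step 2 and the monotonicity of $\kappa_A$ in $A$ give the lower bound.

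Conversely, each $\boldsymbol x\in\mathcal D$ is within $Chm=o(m^{-3/2})$ of the apex of a copy $W'$ whose part within distance $\sqrt m$ of $\boldsymbol x$ lies in $\overline{\mathcal D}$. For a rectangle, take the apex at $\boldsymbol x$. For a smooth region, use the inscribed disc of Sect. 5.1.

Fix $0<\delta<1$ and let $\chi(\boldsymbol r)=e^{-\delta\|\boldsymbol r-\boldsymbol x\|^2/2}$. By the product theorem for kernels [2], $f\chi$ has norm $\|f\chi\|_\delta\le\|f\|$ in the space with bandwidth $(1+\delta)^{-1/2}$. Beyond distance $\sqrt m$ from $\boldsymbol x$, the integral of $\nu(f\chi)^2$ is at most $(\pi\nu/\delta)e^{-\delta m}\|f\|^2$, which is below $\delta\sigma^2\|f\|^2$ for large $N$. Hence

$$\nu\int_{W'}(f\chi)^2+(1-\delta)\sigma^2\|f\chi\|_\delta^2\le\mathcal E_{\mathcal D}(f).$$

Rescaling lengths by $\sqrt{1+\delta}$ and using Step 2, we obtain $\kappa_{\mathcal D}(\boldsymbol x)\le(1+o(1))\Lambda/(1-\delta)$, uniformly in $\boldsymbol x$. Since $\delta$ is arbitrary, this gives the upper bound.

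*Step 4: passage to the population.* We use the operator Bernstein inequality [13,16]. If independent centred self-adjoint Hilbert–Schmidt operators satisfy $\|X_j\|\le b$ and $\sum_jEX_j^2\preceq V$, then for $\delta\ge\sqrt{\|V\|}+b$,

$$\Pr\Big\{\Big\|\sum_jX_j\Big\|>\delta\Big\}\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\delta^2}{2\|V\|+b\delta}\Big).$$

Give $\mathcal H$ the squared norm $\mathcal E_{\mathcal D}$, and let $\phi_j$ represent evaluation at $\boldsymbol r_j$. By Step 3, $\|\phi_j\|^2\le2\Lambda$. The operator $\Sigma=\sum_jE\,\phi_j\otimes\phi_j$ has norm at most 1 and trace at most $N$.

Apply the inequality to the centred operators $\phi_j\otimes\phi_j$, with $b=2\Lambda$ and $V=2\Lambda(\Sigma+\Pi)$, where $\Pi$ is any projection of rank one. For fixed $\delta$, the bound is $CNe^{-c\delta^2/\Lambda}\to0$. So w.h.p.

$$\sum_jf(\boldsymbol r_j)^2+\sigma^2\|f\|^2=(1+o(1))\,\mathcal E_{\mathcal D}(f)$$

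uniformly in $f$. By (2), $L_{ii}=(1+o(1))\kappa_{\mathcal D}(\boldsymbol r_i)$ for all $i$. As $\Lambda\to0$, the same holds for $\gamma_i$. □

## 7 Discussion

For randomly placed elements, the noise needed against an unrestricted attacker is decided at the boundary of the study region, and at its corners if it has any. Rule (8) is safe for every configuration of distinct locations. On polygons it attains the optimal order of $\log(1/\sigma)$. If $n$ grows like a power of $N$, the level $\sigma_1$ is still smaller than every inverse power of $N$, so the stronger guarantee needs very little noise.

On smooth regions, the two bounds of Theorem 2 differ by a factor of about $\log N$, and we have not determined the exact order. Theorem 3 covers right angles only, because its proof uses the product form of the kernel.

Our attacks are asymptotic and, like that of [10], require exact plot values. They do not show that a rounded or pixelated figure can be broken. Finally, Definition 1 averages over a common distribution of the values. An element that is publicly known to be much larger than its neighbours needs a separate analysis.
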